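# A certificate-sensitive algorithm for the LMS line estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The least median-of-squares (LMS) line of $n$ points is the center of the narrowest strip enclosing half of them or, more generally, a fraction $q$ of them. Mount, Netanyahu, Romanik, Silverman and Wu showed that their slope-decomposition algorithm computes an $\varepsilon_q$-quantile approximation in expected time $O((1/(q\varepsilon_q)^2+\log n)\,n\log n)$.

For planar points in general position, we give a deterministic real-RAM algorithm that runs in time
$$O\bigl(n\log r+\min\{W\log^5 r,\ r^2\log^{O(1)}r\}\bigr),\qquad r\le 2\min\{n,\,1/(q\varepsilon_q)\}.$$
Here $W$ is the cost of the cheapest counting certificate for the given input at half the permitted quantile error. The algorithm does not need to know $W$. In the exact case it is, on every such input, within a polylogarithmic factor of the best branch-and-bound search that scans lists of possible inliers, and of the luckiest run of slope decomposition. On some inputs it takes near-linear time while every run of slope decomposition takes at least quadratic time. A Monte Carlo variant runs in time $O(n\log r+(W/n)^{2/3}r^{4/3}\log^{O(1)}r)$.

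*Keywords:* Least median-of-squares regression; Approximation algorithms; Branch and bound; Certificates; Line arrangements

## 1. Introduction

A line fitted by least squares can be ruined by one bad observation. The *least median-of-squares* (LMS) estimator of Rousseeuw (1984) minimizes the median squared residual, and tolerates the corruption of almost half of the data. More generally, given $n$ points in the plane and a quantile $0<q\le1$, one seeks the strip of least vertical height that encloses $k=\lceil nq\rceil$ points. We write $w_j$ for the least height of a strip enclosing $j$ points.

### 1.1. Exact algorithms for LMS

The best worst-case bound that we know is the $O(n^2)$ time of Edelsbrunner and Souvaine (1990). Erickson et al. (2006) related the problem to degeneracy testing, and hence to 3SUM. Alman and Vassilevska Williams (2026) have since solved 3SUM in subquadratic time, but we know of no resulting algorithm for LMS. The related problem of maximum depth among halfplanes remains hard under another hypothesis (Fischer, 2026).

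Branch-and-bound methods, such as that of Breuel (1996) and the *slope decomposition* of Mount et al. (2007), can be much faster on particular inputs. Their speed depends on how well a fixed branching rule suits the data. Mount et al. suggested that such sensitivity to the data may be necessary for efficiency in practice.

### 1.2. Approximating LMS

For $0\le\varepsilon_q<1$, a *quantile approximation* is a strip of height at most $w_k$ that encloses at least $k^-=\lceil nq(1-\varepsilon_q)\rceil$ points. Approximations that enlarge the height were studied by Olson (1997) and Erickson et al. (2006), and are not considered here. Put
$$\Delta=k-k^-,\qquad K=k-\lfloor\Delta/2\rfloor,\qquad r=\frac{2n}{\Delta+1}.$$
Since $nq\varepsilon_q<\Delta+1\le n$, we have $2\le r\le2\min\{n,1/(q\varepsilon_q)\}$. The exact problem has $K=k$ and $r=2n$.

Mount et al. (2000) gave a deterministic $O(n\log n)$ algorithm for fixed $q$ and $\varepsilon_q>0$. Theorem 2 of Mount et al. (2007) bounds the expected time of slope decomposition by
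$$O\bigl((1/(q\varepsilon_q)^2+\log n)\,n\log n\bigr).\tag{1}$$

Two other results bear on this bound. The partitions of Matoušek (1992) readily give deterministic time $O(n\log r+r^{O(1)})$, as we recall in Section 3. Matheny and Phillips (2021) built, in $O(n+r^2\log^{O(1)}r)$ time, a Monte Carlo structure that counts the points in any halfplane with error $n/r$. They applied it to maximum discrepancy, and it is a natural route to a similar Monte Carlo bound for LMS. None of these bounds improves when the input is easy.

### 1.3. Summary of results

A search that rules out strips by counting leaves a proof behind. For each of several families of strips, it exhibits more than $n-k$ points that lie above or below the whole family. Let $W\ge n$ be the least cost of such a proof that no strip of height less than $w_K$ encloses $k$ points. The cost is $n$ plus the number of times a point changes status from one family to the next; see Section 2.2. For points in general position we prove the following.

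- A quantile approximation can be computed deterministically in time $O(n\log r+\min\{W\log^5r,\ r^2\log^{O(1)}r\})$. Up to logarithms, the product of $n$ and $1/(q\varepsilon_q)^2$ in (1) becomes at most their sum.
- A Monte Carlo variant takes time $O(n\log r+(W/n)^{2/3}r^{4/3}\log^{O(1)}r)$. This can be polynomially smaller than both $W$ and $r^2$. For example, it is near-linear when $r=n^{2/3}$ and $W=n^{7/6}$.
- If some proof uses only $C$ families, then $W$ may be replaced by $n\sqrt C$.
- If some run of slope decomposition, with no residual error and lower count at least $K$, has $s$ stages, then $W=O(sn)$. There are also exact instances with $W=O(n)$ on which every run has $\Omega(n)$ stages.

For the exact problem, these comparisons are on equal terms. For approximations, the competing search is allowed half our quantile error. We do not claim that $W$ is a lower bound for arbitrary algorithms.

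Instance-wise guarantees in geometry were studied by Afshani et al. (2017). Measuring a search by its near-optimal sets at every scale is familiar from certified Lipschitz optimization (Bachoc et al., 2021). Our subdivision is a hierarchical cutting analyzed by counting vertices, following Chazelle (1993). Its use of vertical cuts and spanning lines resembles Balaban (1995), and it is built lazily, as in Har-Peled (2000). Thinning the lists on the way down such a hierarchy is the idea of Matheny and Phillips (2021). The new ingredients are a bound on near-optimal vertices in terms of $W$, and a deterministic splitting rule whose overhead does not compound from level to level.

Section 2 gives definitions and tools, and Section 3 shows how to thin a set of lines. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 compares it with slope decomposition.

## 2. Computational methods

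### 2.1. LMS and point-line duality

Map each point $(a,b)$ to the line $v=au-b$ in the $(u,v)$-plane, and let $S$ be the resulting set of lines. Following Mount et al. (2007), call a closed vertical segment, possibly of length zero, a *bracelet*. A strip of height $w$ enclosing $j$ points corresponds to a bracelet of length $w$ meeting $j$ lines.

We work in the real RAM and adopt their general position assumption: no two lines are parallel, no three are concurrent, and no two vertices of the arrangement have the same $u$-coordinate. Thus $w_3>0$. If $K\le2$, any vertex is a valid answer. We therefore assume that $K\ge3$, and also that $n$ exceeds a suitable constant. Logarithms are binary, and $L=\lceil\log n\rceil$.

Let $\lambda(p)$ be the number of lines strictly below a point $p$, and let $d(p,p')$ be the number strictly separating $p$ from $p'$. The triangle inequality holds for $d$ whenever the middle point lies on no line.

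A bracelet is *generic* if its endpoints lie on no line and its $u$-coordinate is not that of a vertex. Any bracelet can be made generic, without changing the sets of lines below and above it, by lengthening it slightly and then shifting it slightly sideways. By also trimming it, we see that $w_K$ is the infimum length of generic bracelets meeting exactly $K$ lines.

### 2.2. Certificates

A *labeling* marks each line *low*, *high* or *free*. It *covers* a bracelet if all low lines pass strictly below the bracelet and all high lines strictly above it.

A *certificate* is a sequence of labelings, each with fewer than $k$ free lines, that together cover all bracelets shorter than $w_K$. By the remark above, it suffices to cover the generic ones. Its *cost* is $n$ plus the total number of label changes between consecutive labelings.

Let $W$ be the least cost of a certificate, and let $C$ be the least number of labelings in a certificate. A bracelet shorter than $w_K$ is covered by the labeling that frees exactly the lines it meets. There are $O(n^4)$ such labelings, so certificates exist and $W,C\le n^{O(1)}$.

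For example, consider any search that recursively divides the bracelets shorter than some $w\ge w_K$ into families of arbitrary shape. Each child scans its parent's list of lines and drops some that pass below, or above, its whole family. A node is closed when fewer than $k$ lines remain. The leaves, in depth-first order, form a certificate in which each drop accounts for at most two label changes. The search therefore takes $\Omega(W)$ time, even if it knows $w$ and the best possible branching in advance.

### 2.3. Tools for searching an arrangement

Say that a point *divides* a set of lines unless they all pass below it, all above it, or all through it. We use four known results.

**(F1)** The $j$th vertex from the left in an arrangement of $N$ lines can be found deterministically in $O(N\log N)$ time (Cole et al., 1989).

**(F2)** For an integer $g$ with $\sqrt N\le g<N$, any $N$ lines can be partitioned into classes with sizes in $[g,2g)$ so that every point divides $O(\sqrt{N/g})$ classes. This takes $O(N\log(2N/g))$ deterministic time. It is the dual form of the partition theorem of Matoušek (1992).

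**(F3)** One face of an arrangement of $N$ segments has $O(N\alpha(N))$ vertices, where $\alpha$ is the inverse Ackermann function (Pollack et al., 1988).

**(F4)** Any $N$ points can be joined by a polygonal path such that every line crosses $O(\sqrt N)$ of its edges (Chazelle and Welzl, 1989).

In addition, given $N$ chords of a trapezoid, the number of crossings on each chord can be found in $O(N\log N)$ total time, by sorting their endpoints around the boundary and counting interleavings.

## 3. Thinning a set of lines

A *range* is the set of lines strictly below a point, or the set of lines strictly separating two points. There are $O(n^4)$ ranges. The lines crossing an open segment, whether bounded or not, form a range.

The first lemma uses the matching method of Matoušek et al. (1993). Throughout, $\beta=1/2$ for the deterministic algorithm and $\beta=1/4$ for the Monte Carlo algorithm.

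**Lemma 1.** *There is a factor $G=L^{O(1)}$, $G\ge1$, with the following property. Given $Z\subseteq S$, we can find in $O(|Z|L)$ time a subset $Z'$ with $|Z'|\le|Z|/2$ such that*
$$\bigl|\,|Z\cap R|-2|Z'\cap R|\,\bigr|\le G|Z|^\beta\quad\text{for every range }R.$$
*For $\beta=1/2$ this is deterministic. For $\beta=1/4$ the inequality fails with probability at most $n^{-c}$, for any prescribed constant $c$.*

**Proof.** Let $N=|Z|$. We match all the lines but at most one. Apply (F2) with $g=\lceil\sqrt N\rceil$, and recurse in each class until the size is constant. Then match the at most $\sqrt N$ leftover lines arbitrarily. The largest number $\kappa(N)$ of matched pairs divided by a point satisfies
$$\kappa(N)\le O(N^{1/4})\,\kappa(3\sqrt N)+\sqrt N.$$
The recursion has depth $\log\log N+O(1)$, so $\kappa(N)\le\sqrt N L^{O(1)}$. The logarithms of the class sizes decrease geometrically, so the time is $O(NL)$.

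Keep one line of each pair. A range is defined by at most two points, and a pair divided by neither contributes no error. Every other pair, and the unmatched line, contributes at most one. This proves the deterministic claim. If the kept lines are chosen by independent fair coins, each pair's contribution has mean zero. Hoeffding's inequality and a union bound over the ranges then give error $O(1+\sqrt{\kappa(N)L})$. □

The next lemma is a routine consequence of (F2), and disposes of very large $n$.

**Lemma 2.** *If $n>r^6$, a quantile approximation can be computed deterministically in $O(n\log r)$ time.*

**Proof.** Here $\Delta\ge n/r$. For a large constant $A$, put $t=\lceil Ar\rceil$, $g=\lfloor n/t^2\rfloor$ and $\omega=\lfloor g/t\rfloor$. Apply (F2), and keep $\lfloor|Y|/\omega\rfloor$ lines from each class $Y$. This leaves $O(r^3)$ lines, each of which is given weight $\omega$.

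Compare the true and weighted counts of a bracelet. A class divided by an endpoint contributes error less than $2g$, and any other class less than $\omega$. The total error is $O(\sqrt{ng}+n\omega/g)=O(n/t)$, which is at most $\Delta/2$ for large $A$.

Use the quadratic exact algorithm to find the shortest bracelet meeting $\lceil(k-\Delta/2)/\omega\rceil$ kept lines. This takes $O(r^6)=O(n)$ time. The result has length at most $w_k$ and meets at least $k-\Delta$ lines of $S$. □

## 4. An adaptive approach: trapezoid decomposition

Slope decomposition refines a whole vertical slab even when only a small part of it matters. We refine only near the two endpoints of a promising bracelet.

A *trapezoid* is a set $\{(u,v):u\in I,\ f^-(u)<v<f^+(u)\}$, where $I$ is an open interval and $f^-<f^+$ on $I$. Each of $f^-$ and $f^+$ is a line of $S$ or is infinite. Their graphs over $I$ are the *floor* and the *ceiling*. A line *spans* the trapezoid if it lies inside it for every $u\in I$. A line that meets the trapezoid either spans it or crosses its floor or ceiling.

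### 4.1. Splitting a trapezoid

Let $Z$ be a list of lines meeting a trapezoid $\tau$. Let $x(\tau,Z)$ count their crossings with the floor and ceiling, and let $y(\tau,Z)$ count their crossings with one another inside $\tau$.

**Lemma 3.** *Suppose $|Z|\le z$ and $z\ge20$, and write $x=x(\tau,Z)$ and $y=y(\tau,Z)$. In $O(z\log z)$ time we can cut $\tau$ into $O(1)$ trapezoids $\tau_j$, using lines of $Z$ and vertical lines through vertices. The sets $Z_j$ of lines of $Z$ meeting $\tau_j$ satisfy:*

*(i) $|Z_j|\le0.9z$;*

*(ii) either $\tau_j$ has the same floor and ceiling lines as $\tau$, or at least $0.1z$ lines of $Z$ span it;*

*(iii) $\sum_j|Z_j|\le|Z|+10x+220y/z$ and $\sum_jx(\tau_j,Z_j)\le x+40y/z$.*

**Proof.** We make three rounds of cuts.

First, sort the floor and ceiling crossings by $u$, and cut vertically at every $\lceil z/10\rceil$th one. There are at most $10x/z$ cuts. In each piece, let $F$ be the set of spanning lines of $Z$. Fewer than $z/10$ other lines of $Z$ meet the piece.

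Second, cut each piece vertically at every $\lceil z^2/200\rceil$th vertex formed by $F$ inside it. There are at most $200y/z^2$ cuts in all. Since $F$ spans the piece, these vertices are exactly the vertices of $F$ in a vertical slab. The cuts can therefore be found by inversion counting and (F1).

Third, consider each resulting piece that still meets more than $0.9z$ lines of $Z$. Its set $F$ has more than $0.8z$ members. Order them along a vertical line through the piece, and set aside the lowest $\lceil0.3z\rceil$ and the highest $\lceil0.3z\rceil$. At least $0.2z-2\ge0.1z$ candidates remain. Cut along the candidate $\ell$ having the fewest crossings with $Z$ inside the piece, say $\xi$.

Averaging over the candidates gives both
$$\xi\le\frac{2(z^2/200)}{0.1z}+\frac z{10}=0.2z\qquad\text{and}\qquad\xi\le\frac{20y'}{z},$$
where $y'$ is the number of crossings of $Z$ in the piece. By the first bound, at least $0.1z$ lines of $F$ stay below $\ell$ throughout the piece, and at least $0.1z$ stay above it. This proves (i) and (ii).

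A vertical cut adds at most $z$ to the total list size and creates no floor or ceiling crossings. The cut along $\ell$ adds at most $\xi$ to the total list size and creates $2\xi$ such crossings. Summing gives (iii). Since $x\le2z$ and $y\le z^2/2$, there are $O(1)$ cuts, and the time bound follows. □

The coefficient of $|Z|$ in the first inequality of (iii), and of $x$ in the second, is exactly one. A larger constant would compound over the levels and cost a power of $n$.

### 4.2. The hierarchy of cells

Put
$$m_i=0.9^{\,i}n,\qquad M=\max\{20,\Delta/16\},\qquad E=\frac{M}{100L^2}.$$
Let $h=O(L)$ be the first index with $m_h\le M$. Then $M=\Theta(n/r)$, and $E\le m_i/90$ for all $i\le h$.

Let $\omega_i$ be the largest power of two $\omega\ge2$ satisfying
$$G\omega^{1-\beta}m_i^\beta\le E/L,\tag{2}$$
and let $\omega_i=1$ if there is none. The $\omega_i$ are nondecreasing. Put $z_i=m_i/\omega_i$. If $\omega_i>1$, then (2) gives $z_i^{1-\beta}\ge90$. Hence $\omega_i\le n$, and $z_i\ge20$ for all $i<h$. Since $2\omega_i$ violates (2), we also have
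$$z_i\le\min\bigl\{m_i,\ (m_i/M)^{1/(1-\beta)}L^{O(1)}\bigr\}.\tag{3}$$

A *cell* of depth $i$ is a trapezoid $\tau$, together with an *offset* $a_\tau$ and a list $Z_\tau$ of at most $z_i$ lines meeting $\tau$, each of weight $\omega_i$. To *halve* a list is to apply Lemma 1 and double the weight of the kept lines. This never increases the total weight.

The root is the whole plane. Its offset is zero, and its list is $S$, halved until each line has weight $\omega_0$.

The children of a cell of depth $i<h$ come from Lemma 3 with $z=z_i$. A child's offset is the parent's offset plus the weight of the parent's lines that miss the child and pass below it. The parent's lines that meet the child have total weight at most $m_{i+1}$. They form the child's list, after being halved until each has weight $\omega_{i+1}$.

The hierarchy has bounded degree and depth $O(L)$, so there are $n^{O(1)}$ halvings. In the Monte Carlo case, they all succeed with probability at least $1-1/n$. We assume from now on that they do.

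**Lemma 4.** *Let $\tau$ be a cell of depth $i$, containing $V(\tau)$ vertices of the arrangement of $S$.*

*(a) $|\lambda(p)-a_\tau|\le2m_i$ for all $p\in\tau$.*

*(b) $d(p,p')\le2m_i$ for all $p,p'\in\tau$.*

*(c) Every vertical section of $\tau$ meets at least $m_i/12$ lines of $S$, and $\omega_i|Z_\tau|\ge m_i/15$.*

*(d) $\omega_i^2\,y(\tau,Z_\tau)\le V(\tau)+2Em_i$.*

**Proof.** A halving performed while creating a cell of depth $j$ acts on at most $m_j/\omega$ lines of some weight $\omega<\omega_j$. By (2), it changes the weight of any range by at most $E/L$. At most $L$ halvings occur on a path from the root.

Passing to a child preserves the weight crossing any open segment in the child. It also preserves the offset plus the weight below any point of the child. Consequently, in $\tau$, these two quantities are within $E$ of the corresponding counts in $S$. As the list has weight at most $m_i$, (a) and (b) follow.

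The first claim of (c) holds at the root. By Lemma 3(ii), a section of a child is either a section of its parent or is crossed by weight at least $0.1m_{i-1}$ of the parent's list. In the latter case it meets at least $0.1m_{i-1}-E\ge m_i/12$ lines of $S$. The claim follows by induction, and it gives $\omega_i|Z_\tau|\ge m_i/12-E\ge m_i/15$.

For (d), let $S_\tau$ be the set of all lines meeting $\tau$. Choose a bounded convex quadrilateral in $\tau$ whose interior meets all of them. Each crosses one of its two open diagonals, so $|S_\tau|\le2(m_i+E)\le3m_i$.

Let $J$ count the pairs in $Z_\tau\times S_\tau$ of distinct lines that cross in $\tau$. Apply the segment estimate to $\ell\cap\tau$, first for all $\ell\in Z_\tau$ and then for all $\ell\in S_\tau$. We obtain
$$2\omega_i^2y(\tau,Z_\tau)\le\omega_iJ+Em_i,\qquad\omega_iJ\le2V(\tau)+3Em_i.$$
Together these prove (d). □

### 4.3. Overall processing

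An ordered pair $(\tau,\tau')$ of cells of depth $i$, possibly equal, is *feasible* if their $u$-intervals overlap and $|a_{\tau'}-a_\tau-K|\le4m_i$. By Lemma 4(a), such a pair satisfies
$$\lambda(p')-\lambda(p)\ge K-8m_i\qquad\text{for all }p\in\tau,\ p'\in\tau'.\tag{4}$$
Conversely, if a generic bracelet meets exactly $K$ lines, then at every depth its lower and upper endpoints lie in a feasible pair.

The *key* of a pair is $\inf\{v'-v:(u,v)\in\tau,\ (u,v')\in\tau'\}$. It may be negative or $-\infty$, and it is computable in constant time.

**Lemma 5.** *A feasible pair of depth $h$ can be replaced in $O(1)$ time by at most one bracelet, its* candidate, *which meets at least $k^-$ lines. If the pair contains the lower and upper endpoints of a generic bracelet $\sigma$ meeting exactly $K$ lines, then the candidate exists and is no longer than $\sigma$.*

**Proof.** Suppose first that $M>20$. Then $8m_h\le\Delta/2$. By (4), any vertically aligned $p\in\tau$ and $p'\in\tau'$ have $p$ below $p'$, and the bracelet $pp'$ meets at least $K-\Delta/2\ge k^-\ge1$ lines.

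The gap from the ceiling of $\tau$ to the floor of $\tau'$ is thus a nonnegative linear function on the common interval. It attains its infimum at a finite point of the interval's closure. Take the bracelet filling the gap there. It is a limit of bracelets $pp'$, so it also meets at least $k^-$ lines.

If $M=20$, then $E<1$ and no halving has occurred. The offsets are exact, and each list contains all of the at most 20 lines meeting its cell. Cut both cells into $O(1)$ trapezoids that meet no line, using these lines and vertical lines through vertices. Apply the preceding construction to each pair of pieces with overlapping intervals and $\lambda(p')-\lambda(p)=K$. Keep the shortest result, if there is one. □

The algorithm, shown in Fig. 1, is a best-first search. It creates cells only when they are needed.

> **adaptiveLMS**$(S,q,\varepsilon_q)$:
>
> 1. If $n>r^6$, return the result of Lemma 2.
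> 2. Create the root. Insert the pair (root, root) into a priority queue.
> 3. Repeatedly remove an item of least key.
>    - (a) If it is a candidate, return it.
>    - (b) If it is a pair of depth $h$, insert its candidate, if any, with its length as key.
>    - (c) Otherwise it is a pair $(\tau,\tau')$ of smaller depth. Create the children of each cell, unless they already exist. Insert every feasible pair consisting of a child of $\tau$ and a child of $\tau'$.

Fig. 1. The trapezoid-decomposition algorithm.

**Lemma 6.** *Every item removed from the queue has key at most $w_K$, and the algorithm returns a quantile approximation.*

**Proof.** Let $\sigma$ be a generic bracelet meeting exactly $K$ lines. Before each removal, the queue holds either a pair containing its endpoints or the candidate of such a pair. That item's key is at most the length of $\sigma$. Taking the infimum over $\sigma$ proves the first claim.

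Each pair has only one parent pair, so it is inserted at most once. Hence a candidate is eventually removed. It meets at least $k^-$ lines and has length at most $w_K\le w_k$. □

## 5. Analysis of the trapezoid-decomposition algorithm

**Theorem 1.** *Consider $n$ points in general position in the plane, with $0<q\le1$ and $0\le\varepsilon_q<1$. Let $r$ be as in Section 1.2, and let $W$ and $C$ be as in Section 2.2.*

*(a) The deterministic algorithm returns a quantile approximation in time*
$$O\bigl(n\log r+\min\{W\log^5r,\ r^2\log^{O(1)}r\}\bigr).$$

*(b) With probability at least $1-1/n$, the Monte Carlo algorithm returns a quantile approximation within both the bound of (a) and*
$$O\bigl(n\log r+(W/n)^{2/3}r^{4/3}\log^{O(1)}r\bigr).$$

*Both statements also hold with $n\sqrt C$ in place of $W$. All implied constants are absolute.*

By Lemma 2 we may assume $n\le r^6$, so $L=O(\log r)$. Let $N_i$ be the number of cells created at depth $i$. Let $V_i$ be the number of arrangement vertices inside those cells of depth $i$ that are split. We bound the time in terms of the $N_i$, the $N_i$ in terms of the $V_i$, and the $V_i$ in terms of $W$.

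**Lemma 7.** *The running time is $O(nL+L\sum_{i\le h}N_iz_i)$.*

**Proof.** Creating the root takes $O(nL)$ time, since the list sizes decrease geometrically under halving. Likewise, creating the children of a cell of depth $i$ takes $O(z_iL)$ time. Apart from this, each pair costs $O(L)$. It remains to show that the created cells of depth $i$ form $O(N_i)$ feasible pairs.

Charge each pair to a member whose interval has the larger left endpoint. All partners charged to a cell $\tau$ meet one vertical line that avoids the vertices. Such a line can be taken just to the right of the left endpoint of $\tau$, or far to the left if that endpoint is $-\infty$.

Their sections on this line are disjoint, and each contains at least $m_i/12$ crossings with $S$. On these sections, $\lambda$ is within $6m_i$ of $a_\tau+K$ or of $a_\tau-K$. Distinct crossings on the line have distinct values of $\lambda$, so there are $O(1)$ partners. □

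**Lemma 8.** $N_im_i=O\bigl(n+L\sum_{j<i}V_j/m_j\bigr)$.

**Proof.** Summing over the created cells of depth $i$, put
$$T_i=\sum_\tau\omega_i|Z_\tau|,\qquad X_i=\sum_\tau\omega_i\,x(\tau,Z_\tau).$$
Lemma 4(c) gives $N_im_i\le15T_i$, and hence $EN_i=O(T_i/L^2)$.

Multiply Lemma 3(iii) by $\omega_i$. By Lemma 4(d), we have $\omega_iy/z_i\le V(\tau)/m_i+2E$. Halving a child's list does not increase its weight, and it increases the weight crossing the floor and ceiling by at most $2E$ in total. Therefore
$$T_{i+1}\le T_i+10X_i+220V_i/m_i+O(T_i/L^2),$$
$$X_{i+1}\le X_i+40V_i/m_i+O(T_i/L^2).$$
The quantity $\Phi_i=T_i+LX_i$ thus satisfies
$$\Phi_{i+1}\le\bigl(1+O(1/L)\bigr)\Phi_i+O(LV_i/m_i).$$
Since $\Phi_0\le n$ and $h=O(L)$, the lemma follows. □

Call a point *$m$-critical* if it lies on no line and is an endpoint of a bracelet that is shorter than $w_K$ and meets at least $k-m$ lines. Such a bracelet nearly determines any labeling of a certificate that covers it. A cheap certificate therefore gives a short path passing near all critical points.

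To count the vertices near this path, we use the reduction of a zone to a single face (Edelsbrunner et al., 1992) and the sampling argument of Clarkson and Shor (1989).

**Lemma 9.** *For $m\ge1$, the number of vertices within $d$-distance $m$ of an $m$-critical point is $O(mL\min\{W,n\sqrt C\})$.*

**Proof.** We treat lower endpoints, since upper endpoints are symmetric. Fix a certificate of cost $W$. To each critical point $p$, assign a labeling that covers a bracelet witnessing that $p$ is critical.

The bracelet meets at least $k-m$ of the fewer than $k$ free lines. Thus the lines below $p$ are the low lines together with fewer than $m$ others. It follows that if the labelings of $p$ and $p'$ are $D$ label changes apart, then
$$d(p,p')\le D+2m.\tag{5}$$

Let $c_t$ be the number of changes up to the $t$th labeling. Group the labelings by the value of $\lfloor c_t/m\rfloor$. This makes at most $W/m+1$ groups. From each group that has been assigned a critical point, choose one such point, and call these points $p_1,p_2,\ldots$ in order.

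By (5), every critical point is within distance $3m$ of some $p_j$, and
$$\sum_jd(p_j,p_{j+1})\le W+2m\cdot\frac Wm=3W.$$
Let $\Gamma$ be the polygonal path through the $p_j$, perturbed within their faces so that it avoids the vertices. It has at most $3W$ crossings with $S$. Every vertex to be counted is within distance $4m$ of some $p_j$.

Sample each line independently with probability $\rho=1/(2m)$. Clip the sampled lines to a large box, and remove a tiny gap wherever $\Gamma$ crosses one. There are at most $4W\le n^{O(1)}$ resulting segments, and their expected number is at most $\rho(n+3W)\le4\rho W$.

The path lies in a single face of their arrangement. Every vertex of a face of the sampled line arrangement that contains some $p_j$ is a vertex of this single face. By (F3), the expected number of such vertices is $O(\rho WL)$.

A vertex within distance $4m$ of $p_j$ is among them whenever its two lines are sampled and none of the separating lines is. This has probability at least $\rho^2(1-\rho)^{4m}\ge\rho^2/16$. The number of vertices to be counted is therefore $O(WL/\rho)=O(mWL)$.

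For the other bound, take a certificate with $C$ labelings, and choose one critical point for each labeling that has been assigned any. By (5), every critical point is within distance $2m$ of a chosen one. By (F4), a path through the chosen points has $O(n\sqrt C)$ crossings with $S$. The rest of the argument is unchanged. □

**Lemma 10.** *Every cell of depth $i$ that is split contains a $17m_i$-critical point.*

**Proof.** Since $i<h$, we have $m_i>M$, and so $k-K\le\Delta/2\le8m_i$. If $K\le8m_i$, then $k\le16m_i$. In that case any point of the cell lying on no line is critical, as witnessed by a bracelet of length zero.

Otherwise, Lemma 6 shows that the cell belongs to a feasible pair $(\tau,\tau')$ of key at most $w_K$. Choose $p=(u,v)\in\tau$ and $p'=(u,v')\in\tau'$, both on no line, with $v'-v<w_K+w_3/2$. By (4), $p$ lies below $p'$, and $pp'$ meets at least $K-8m_i$ lines.

If its length is at least $w_K$, remove a piece of length $w_3/2$, keeping the endpoint in the cell under consideration. This loses at most two lines. The remaining bracelet is shorter than $w_K$ and meets at least $K-8m_i-2\ge k-17m_i$ lines. □

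**Proof of Theorem 1.** Correctness was shown in Lemma 6. Put $U=\min\{W,n\sqrt C\}\ge n$.

The cells of one depth are disjoint, so $V_i\le n^2$. Lemmas 4(b), 9 and 10 give $V_i=O(m_iUL)$. Substituting each bound into Lemma 8 yields
$$N_i=O\left(\min\left\{\frac{UL^3}{m_i},\ \frac{n^2L}{m_i^2}\right\}\right).\tag{6}$$

We now apply Lemma 7. The first bound of (6), with $z_i\le m_i$, gives total time $O(UL^5)$.

For either value of $\beta$, (3) gives $z_i\le(m_i/M)^2L^{O(1)}$, because $m_i>0.9M$. The second bound of (6) then gives $N_iz_i\le r^2L^{O(1)}$. This proves the bound of (a) for both algorithms.

For $\beta=1/4$, we have $z_i\le(m_i/M)^{4/3}L^{O(1)}$. Taking a weighted geometric mean of the two bounds in (6), we obtain
$$N_iz_i\le\left(\frac U{m_i}\right)^{2/3}\left(\frac{n^2}{m_i^2}\right)^{1/3}\left(\frac{m_i}M\right)^{4/3}L^{O(1)}=(U/n)^{2/3}r^{4/3}L^{O(1)}.$$
Summing over the $O(L)$ depths proves (b). □

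## 6. Comparison with slope decomposition

Slope decomposition cuts the dual plane into vertical slabs, spending $\Omega(n)$ time on each stage. A run with $s$ stages ends with at most $s+1$ slabs. Each is either *swept*, in which case it has $O(n)$ vertices, or *eliminated*.

The elimination test uses *pseudo-levels*. The $j$th pseudo-level $Q_j$ joins the $j$th lowest crossings on the two sides of the slab; at an infinite side, slopes take the place of crossings. Let $A_j$ be the set of lines strictly below $Q_j$ on both sides, and let $H_j$ be the set strictly above it on both sides. Let $j'$ be the least index with $n-|H_{j'}|-|A_j|\ge k$. With no residual error, a slab is eliminated only if, whenever $j'$ exists, $Q_{j'}$ lies above $Q_j$ throughout the slab by at least the best length found so far.

**Theorem 2.** *If a run of slope decomposition with no residual error, upper count $k$ and lower count at least $K$ has $s$ stages, then $W=O(sn)$.*

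**Proof.** It suffices to cover the short generic bracelets of each final slab at cost $O(n)$, since moving from one slab to the next costs at most $n$.

In a swept slab, free a window of $k-1$ consecutive ranks in the vertical order. Mark the lower ranks low and the higher ranks high. Each bracelet shorter than $w_K$ is covered by some window at its $u$-coordinate. Traverse the slab once for each window position, alternating directions. Advancing the window changes two labels. A vertex swaps adjacent ranks, so it causes two changes for each of at most two window positions. The total is $O(n)$.

In an eliminated slab, the best length found is at least $w_K>0$, so $j'>j$ whenever $j'$ exists. Put $Q_0=-\infty$, $Q_{n+1}=+\infty$ and $A_{n+1}=S$. For $j=1,\ldots,n+1$, mark $A_j$ low and $H_{j'-1}$ high, with no high lines if $j'$ does not exist. By the definition of $j'$, fewer than $k$ lines are free.

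The low lines lie on or below $Q_{j-1}$, and the high lines lie on or above $Q_{j'}$. Hence this labeling covers every bracelet shorter than $w_K$ whose lower endpoint is above $Q_{j-1}$ and on or below $Q_j$. As $j$ increases, the low set grows and the high set shrinks. Each line therefore changes label at most twice. □

Thus our algorithm takes $O(sn\log^5r)$ time whenever such a run exists. The converse fails by a nearly linear factor.

**Theorem 3.** *For all large even $n$ there is an instance in general position, with $q=1/2$ and $\varepsilon_q=0$, for which $W=O(n)$ but every exact run of slope decomposition has $\Omega(n)$ stages.*

**Proof.** Let $n=2k$. Take *bundle* lines $b_i$ and *outer* lines $\ell_j$ given by
$$b_i:\ v=\eta i+\eta^2i^2u\quad(1\le i\le k-1),\qquad\ell_j:\ v=2ju-j^2\quad(1\le j\le k+1).$$
Choose $\eta>0$ sufficiently small in terms of $k$, and make a far smaller perturbation to obtain general position. Constants in error terms involving $\eta$ may depend on $k$.

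A bracelet of length at most $k\eta$ meets at most two outer lines. If it meets both $\ell_j$ and a bundle line, then it lies at $u=j/2+O(\eta)$ and meets no other outer line. It follows that $w_k=(k-2)\eta+O(\eta^2)$.

We first cover the generic bracelets that meet at most $k/2$ lines. Twenty rounds of Lemma 3, without halving, cut the plane into $O(1)$ trapezoids, each meeting at most $0.9^{20}n<k/4$ lines. Consider a pair of trapezoids containing the lower and upper endpoints of such a bracelet. Mark the lines below the first trapezoid low, and those above the second high. A free line meets the bracelet or one of the trapezoids, so fewer than $k$ lines are free. These $O(1)$ labelings cost $O(n)$.

Every other bracelet shorter than $w_k$ meets the bundle. For $0\le j\le k+1$, let $\Lambda_j$ mark the bundle free, $\ell_1,\ldots,\ell_j$ high, and the remaining outer lines low. If the bracelet meets no outer line, some $\Lambda_j$ covers it. If it meets $\ell_j$, it must pass above $b_1$ or below $b_{k-1}$. It is then covered by $\Lambda_j$ with $\ell_j$ freed and with $b_1$ low or $b_{k-1}$ high. Listing these labelings in order of $j$ costs $O(n)$. Hence $W=O(n)$.

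For the lower bound, consider the vertical line through $\ell_j\cap b_3$. On it, let $\sigma_j$ join $b_1$ to $b_{k-2}$, and let $\sigma_j'$ join $b_2$ to $b_{k-1}$. Both are shorter than $w_k$ and meet $k-1$ lines. A labeling with fewer than $k$ free lines that covers either must therefore mark exactly the lines below it as low.

For $\sigma_j$, that set contains $\ell_{j+1}$ but not $b_1$. For $\sigma'_{j+1}$, it contains $b_1$ but not $\ell_{j+1}$. By the proof of Theorem 2, an eliminated slab is covered by labelings with nested low sets, so its interior cannot contain both bracelets. It therefore covers only $O(1)$ length of the interval $k/4\le u\le k/2$.

The same is true of a swept slab. Indeed, near each multiple $u$ of $1/2$ in this interval there are $\Omega(n)$ vertices $\ell_i\cap\ell_j$ with $i+j=2u$. Thus $\Omega(n)$ slabs are needed. □

## 7. Concluding remarks

We have given a deterministic algorithm for exact and quantile-approximate LMS in the plane. Up to logarithmic factors, its running time is at most $n$ plus the smaller of $1/(q\varepsilon_q)^2$ and the cost of the cheapest certificate at half the quantile error. We have not implemented it, and we have not optimized its constants or logarithmic factors. It does not improve the quadratic worst case of the exact problem.

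Three questions remain. The first is whether the bound of Theorem 1(b) can be achieved with no probability of error. The second is whether a similar guarantee holds against certificates that also exploit a residual error. The third concerns higher dimensions, where Lemma 9 has no direct analogue because the faces along a single line can already have superlinear total complexity.
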